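# Worst-Case Steady-State Latency of List-Based Hybrid Caches with Reads and Writes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-volatile memory (NVM) serves reads much faster than writes, so the pages that gain most from NVM need not be those that gain most from DRAM. A list-based hybrid cache can respond by promoting reads and writes with different probabilities. We ask how close one such design, fixed before the workload is known, can come to the best static placement of pages.

We answer this for steady-state latency under independent requests and random replacement, when the devices are ordered by speed and each device, including the storage, holds at least a fixed share of the pages. With two cache devices, the best guarantee valid for all device latencies is exactly the golden ratio 1.618…. Both the flat and the layered architecture approach it in large systems, and no tree of lists does better, even with free migration. For given latencies of two devices, the factor 1 can be approached if and only if a proportionality condition holds. When any number of devices is allowed, the best guarantee is exactly $1+2\cos(2\pi/7)=2.246\ldots$

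## I. Introduction

A hybrid page cache combines a small amount of DRAM with a larger amount of NVM. Ju, Li, Xu, Chen and Lui [1] modeled such caches with the list-based algorithms of Gast and Van Houdt [2]. They compared a *flat* architecture, where the devices work side by side, with a *layered* one, where DRAM sits on top of NVM. They found that the winner depends mainly on how slowly NVM writes. Their requests, however, are all reads, and they only remark that the model extends to writes.

Writes change the problem that the cache has to solve. With reads alone there is one ranking of the pages, and the best placement follows it. With writes, a page that is mostly read is served well by NVM, while an equally popular page that is mostly written gains little unless it reaches DRAM. Each pair of devices now ranks the pages differently.

There is a natural remedy: let every list promote reads and writes with its own probabilities. This preserves the product-form steady state [3], [4], and for a single cache, cost-dependent randomization is known to approach the optimum [6]. *Can a hybrid cache be configured in this way, once, so that it is nearly optimal for every workload?* To our knowledge, this question has not been considered.

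The difficulty is the size of the design space. A design may have any number of lists, of any sizes, arranged in any tree, and a lower bound must cover them all.

We make the following contributions.

- For two cache devices, we give flat and layered designs whose latency in large systems is within $\varphi+\varepsilon$ of optimal on every workload, where $\varphi=(1+\sqrt5)/2$. For suitable device latencies, no design achieves less than $\varphi-\varepsilon$.
- We characterize the two-device latencies for which the loss can be made arbitrarily small.
- We show that the loss stays bounded as devices are added, and that its supremum over all numbers of devices is $\psi=1+2\cos(2\pi/7)$.

All results concern the exact steady state under independent requests, with device capacities of comparable size. We use no mean-field approximation, and we make no claim about the time needed to reach the steady state.

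Section II describes the design space and §III the model. Section IV states the results, and §V applies them to the parameters of [1]. Related work and conclusions follow in §VI and §VII. The proofs are in the Appendix.

## II. Design Choices and Issues

### A. System Architecture

There are $n$ pages and devices $0,1,\dots,d$. Device $j$ has $m_j$ slots, with $\sum_j m_j=n$. Device 0, the *storage*, holds the uncached pages. For $d=2$, devices 1 and 2 are the NVM and the DRAM. A system is *$\kappa$-balanced* if $m_j\ge\kappa n$ for all $j$.

A read or a write that finds its page on device $j$ takes time $T_{j,r}$ or $T_{j,w}$. The vectors $T_j=(T_{j,r},T_{j,w})$ form the *latency table*. We assume
$$T_0>T_1>\dots>T_d>0,$$
where vector inequalities hold in each coordinate. Exchanging two pages on different devices takes an additional time $T_{mv}\ge0$.

The slots are divided into lists, each on one device. The lists form a rooted tree whose root is the whole storage. A *layered* tree is a path that visits the devices in order. A *flat* tree has one path per cache device, each starting at the root.

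### B. Cache Replacement Algorithm

Every non-root list $l$ has a nonzero *promotion vector* $\alpha_l=(\alpha_{l,r},\alpha_{l,w})\ge0$. The vectors of the children of a list sum to at most $(1,1)$. When a page in the parent of $l$ is read, it is exchanged with a uniformly chosen page of $l$ with probability $\alpha_{l,r}$. A write does the same with probability $\alpha_{l,w}$. Both algorithms of [1] are special cases.

A *design* consists of the tree, the devices and sizes of its lists, and the promotion vectors. It may depend on the latencies and capacities, but not on the workload.

### C. Design Issues

- What is the best latency guarantee, and which architecture provides it?
- For which devices can one design be nearly optimal on all workloads?
- Does the guarantee keep deteriorating as devices are added?

## III. System Model

### A. Workload Model

Requests are independent. Each one reads page $k$ with probability $r_k>0$ and writes it with probability $w_k>0$. We call $p_k=(r_k,w_k)$ the *type* of page $k$ and put $|p_k|=r_k+w_k$, so that $\sum_k|p_k|=1$.

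### B. Markov Model

A state $\mathbf c$ assigns a list $\mathbf c(k)$ to each page $k$, filling every list. Let
$$W_l(p)=\prod_{l'}\alpha_{l'}\cdot p,$$
where $l'$ runs over the non-root lists on the path from the root to $l$. The number of factors is the *height* of $l$.

**Theorem 1.** *The steady state is unique and satisfies*
$$\pi(\mathbf c)\propto\prod_k W_{\mathbf c(k)}(p_k).\tag{1}$$

**Proof:** See Appendix A. ∎

**Remarks:** This product form is due to Casale [3] and Casale and Gast [4], and we include it only for completeness. Multiplying a promotion vector by a positive constant leaves $\pi$ unchanged. Migration can therefore be made arbitrarily rare, at the expense of reactivity.

### C. Performance Metric

A placement that puts each page $k$ on device $j(k)$ has *cost* $\sum_kT_{j(k)}\cdot p_k$. Let $\mathrm{OPT}$ be the least cost of a placement. The latency $L$ of a design is its expected cost under $\pi$, plus $T_{mv}$ times the steady-state probability that a request causes an exchange between devices. The *ratio* of the design is
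$$\sup_{\text{workloads}} L/\mathrm{OPT}.$$

## IV. Worst-Case Analysis

### A. Two Cache Devices

**Theorem 2.** *Let $d=2$, $0<\kappa\le1/3$ and $\varepsilon>0$.*

*(a) Fix any table and any $T_{mv}$. For all large $n$, every $\kappa$-balanced system has a layered design and a flat design, each with $O(\log n)$ lists and ratio at most $\varphi+\varepsilon$.*

*(b) There is a table for which every design of every $\kappa$-balanced system has ratio at least $\varphi-\varepsilon$, even if $T_{mv}=0$.*

**Proof:** See Appendices B and C. ∎

**Remarks:** Let $S_1=T_0-T_1$ and $S_2=T_1-T_2$ be the savings from the two upgrades. The designs in (a) cache the pages with the largest values of $(S_1+S_2/\varphi)\cdot p$. Among these, they give DRAM to the pages with the largest $S_2\cdot p$.

To see where $\varphi$ comes from, suppose that DRAM accesses and NVM reads are free, that all other accesses cost 1, and that pages are admitted by the score $r+\theta w$.

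- If the contested slots are in DRAM, the cache may reject write rate $1/\theta$ in favor of read rate 1. It pays $1/\theta$ instead of 1.
- If they are in NVM, it may reject read rate $\theta$ in favor of write rate 1. It pays $1+\theta$ instead of 1.

The losses balance at $\theta=1/\varphi$. The main step in (b) shows that, for nearly such latencies, every design with a bounded ratio must use the same $\theta$ in both situations.

### B. When the Loss Can Be Avoided

The tables in Theorem 2(b) have very large latency ratios. However, some loss is unavoidable for almost every table.

**Theorem 3.** *Let $d=2$, and fix a table, $T_{mv}$ and $0<\kappa\le1/3$.*

*(a) If $S_1$ and $S_2$ are parallel, Theorem 2(a) holds with 1 in place of $\varphi$.*

*(b) Otherwise, there is $c>0$ such that every design of every $\kappa$-balanced system has ratio at least $1+c$.*

**Proof:** See Appendix D. ∎

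### C. More Cache Devices

The number $\psi=1+2\cos(2\pi/7)$ is the unique solution larger than 1 of
$$\psi=1+\frac1\psi+\frac1{\psi-1}.\tag{2}$$

**Theorem 4.** *Let $\varepsilon>0$.*

*(a) Fix any $d$, table, $T_{mv}$ and $\kappa>0$. For all large $n$, every $\kappa$-balanced system has a layered design with $O(\log n)$ lists and ratio at most $\psi+\varepsilon$.*

*(b) There are $d$, a table and positive rational capacity proportions such that every design of every system with these proportions has ratio at least $\psi-\varepsilon$, even if $T_{mv}=0$.*

**Proof:** See Appendices E and F. ∎

**Remarks:** In (a), the lists within an intermediate device cycle through many different weightings of reads against writes. The constant in $O(\log n)$ depends on all the fixed parameters and is very large in our construction.

## V. Numerical Example and Guidelines

The parameters in [1] are $T_2=(0.2,0.2)$, $T_1=(6.7,128.3)$ and $T_{0,r}=151$, in microseconds.

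**Impact of ignoring request types.** Suppose that every promotion vector is a multiple of $(1,1)$ and that $m_1=m_2$. Take $m_1$ pages that are almost only read and $m_2$ equally popular pages that are almost only written. Let the other pages be almost never requested. By (1), the active pages are exchangeable, so each lies outside DRAM with probability at least $1/2$. In the limit, $L\ge33.85$ and $\mathrm{OPT}\le3.45$. Every such design therefore has ratio above 9.8.

**Choice of promotion vectors.** No storage write latency is given in [1], so take $T_{0,w}=151$ for illustration. The layered design of Theorem 2 then promotes reads and writes in the proportion $1:0.69$ into NVM lists, and $0.05:1$ into DRAM lists. By Theorem 3, a ratio arbitrarily close to 1 would require $T_{0,w}\approx2972$.

## VI. Related Work

The closest work is that of Casale [3] and Casale and Gast [4]. They extend the list-based model of [2] to trees and to promotion probabilities that depend on the request stream, and they evaluate a given design under a given workload. We optimize over such designs against the worst workload, with a latency metric modeled on that of [1].

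Cost-dependent random promotion goes back at least to Starobinski and Tse [5]. Neglia, Carra and Michiardi [6] approach the optimum for one cache under the characteristic-time approximation. Neglia et al. [7] do so for cache networks under two approximations, with admission probabilities calibrated to the characteristic time of each cache. These policies are based on LRU and lie outside our design space. Lemma 1 below shares their idea of concentrating the steady state, as in simulated annealing.

Ghandeharizadeh, Irani and Lam [8] compute placements from known read and write frequencies. Blelloch et al. [9] study one cache with asymmetric costs under adversarial requests and extra memory. The cycling of weights in Theorem 4 is inspired by the Harmonic algorithm of Raghavan and Snir [10], which chooses with probabilities inversely proportional to costs.

## VII. Conclusions

With both reads and writes, one list-based design cannot in general be nearly optimal for all workloads. The worst-case steady-state loss is $\varphi$ for two devices, under either architecture, and $\psi$ over all numbers of devices.

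We have not determined the constant for a fixed $d\ge3$, or the best ratio for a given non-parallel table. Our lower bounds also leave open what can be gained by resizing lists at run time or by keeping metadata for uncached pages.

## Appendix

Multiplying all types by one constant changes neither (1) nor any ratio of costs. We use unnormalized workloads where convenient.

### A. Proof of Theorem 1

Let page $k$ be in the parent of $l$, let page $k'$ be in $l$, and let $l$ have $z$ slots. The two pages are exchanged with probability $\alpha_l\cdot p_k/z$, and exchanged back with probability $\alpha_l\cdot p_{k'}/z$. The exchange multiplies (1) by $(\alpha_l\cdot p_k)/(\alpha_l\cdot p_{k'})$, so detailed balance holds. Exchanges along tree edges connect all states, which gives uniqueness. ∎

### B. Proof of Theorem 2(a)

We begin with two lemmas that hold for every $d$.

A *sorting rule* divides the slots into blocks $B_0,\dots,B_K$ in the order of the devices. Each block lies on one device, $B_0$ is the storage, and $B_K$ is all of device $d$. Each $B_i$ with $i<K$ has a *score vector* $F_i>0$. A placement is *sorted* if $F_i\cdot p\le F_i\cdot p'$ whenever $p$ is in $B_i$ and $p'$ is in a later block. The ratio of the rule is the supremum of cost$/\mathrm{OPT}$ over all workloads and sorted placements.

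**Lemma 1.** *Fix the latencies, $K$, the score vectors and $\varepsilon>0$, and let every block have $\Omega(n)$ slots. For large $n$, some layered design with $O(\log n)$ lists has ratio at most $1+\varepsilon$ times that of the rule. If $d=K=2$, so does some flat design.*

**Proof of Lemma 1:** Scale the score vectors so that all entries lie in $[1/C,1]$. Fix small $\gamma,\sigma>0$. Let $b_{K-1},\dots,b_0$ be the least integers with
$$\gamma b_i\ge3\ln n+2\ln C\sum_{u>i}b_u.$$
They are $O(\log n)$. Divide $B_{i+1}$ into $b_i$ consecutive lists with promotion vector $\sigma F_i$. All have one slot except the last, which we call the *main list*. The main list of $B_0$ is the storage.

Call an ordered pair of pages $(k,k')$ *inverted* in either of these cases:

1. Page $k$ is in the main list of $B_i$, page $k'$ is in a later main list, and $F_i\cdot p_k>e^\gamma F_i\cdot p_{k'}$.
2. Page $k$ is outside $B_K$, page $k'$ is in the main list of $B_K$, and $|p_k|>Ce^\gamma|p_{k'}|$.

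In case 1, exchanging the pages multiplies (1) by at least $e^{\gamma b_i}C^{-2\sum_{u>i}b_u}\ge n^3$. In case 2, it multiplies (1) by at least $b_{K-1}$ factors, each exceeding $e^\gamma$, and so again by at least $n^3$. Thus a given pair is inverted with probability at most $n^{-3}$. With probability at least $1-1/n$, no pair is inverted.

Consider such a state. The least popular page $p^*$ in the main list of $B_K$ has $|p^*|=O(1/n)$. By case 2, every page outside $B_K$ also has popularity $O(1/n)$.

Modify the types of the pages in single-slot lists. In $B_i$ with $i<K$, copy the type of a page in the main list of $B_i$. In $B_K$, add $p^*$. This changes the cost of every placement by $O(\log n/n)$. Next, multiply the types in each $B_i$ by $e^{i\gamma}$. By case 1, the state is now sorted. If the rule has ratio $\rho$, the original cost is therefore at most
$$\rho e^{K\gamma}\bigl(\mathrm{OPT}+O(\log n/n)\bigr).$$
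States with inversions contribute $O(1/n)$ to $L$, and migration contributes $O(\sigma)$. Since $\mathrm{OPT}\ge\min(T_{d,r},T_{d,w})$, small $\gamma$ and $\sigma$ give the claim.

For the flat design, keep the NVM lists. Give the DRAM branch $b_0+b_1$ lists that repeat the promotion vectors of the whole layered path, all with one slot except the last. The weights $W_l$ of the NVM lists and of the main DRAM list are unchanged, and the argument used no others. ∎

We compare placements by *charging* a page $p$ on device $i$ the amount $\Lambda_i\cdot p$, for suitable vectors $\Lambda_i$.

**Lemma 2.** *Suppose that for each $i\ge1$ there is $c_i\ge0$ with*
$$T_0-\Lambda_i\le c_iF_0\le\Lambda_0-\Lambda_i.\tag{3}$$
*Then any placement can be changed to agree with a given sorted placement on the storage, with $\Lambda_0$ replaced by $T_0$, without raising the total charge.*

**Proof of Lemma 2:** Pair each page $p$ that must enter the storage with a page $p'$ that must leave it, and exchange them. If $p$ came from device $i$, their charge changes by
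$$(T_0-\Lambda_i)\cdot p-(\Lambda_0-\Lambda_i)\cdot p'\le c_iF_0\cdot(p-p')\le0.$$
For pages that stay in the storage, use $T_0\le\Lambda_0$, which follows from (3). ∎

Now let $d=K=2$, and take
$$F_0=S_1+S_2/\varphi,\qquad F_1=S_2,$$
$$\Lambda_0=T_2+\varphi(S_1+S_2),\qquad\Lambda_1=T_1,\qquad\Lambda_2=T_2.$$
Since $\varphi-1=1/\varphi$, condition (3) holds with $c_1=1$ and $c_2=\varphi$:
$$S_1\le F_0\le\varphi S_1+S_2/\varphi,\qquad S_1+S_2\le\varphi F_0\le\varphi(S_1+S_2).$$
An optimal placement has charge at most $\varphi\,\mathrm{OPT}$. Lemma 2 turns it into a placement of cost at most $\varphi\,\mathrm{OPT}$ that caches the same pages as a given sorted placement. Sorting by $S_2$ divides these pages optimally between NVM and DRAM. Hence the rule has ratio at most $\varphi$, and Lemma 1 completes the proof. ∎

### C. Proof of Theorem 2(b)

The lemmas in this part hold for every fixed $d\ge2$. Migration only adds to $L$, so we take $T_{mv}=0$.

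Arrange the pages of each list uniformly at random in its slots. For a slot $s$ in list $l$, let $h_s$ be the height of $l$ and $f_s=\ln W_l$. For types $P,Q$, define
$$e_{st}=h_t-h_s,\qquad\Delta_{st}(P,Q)=(f_t-f_s)(P)-(f_t-f_s)(Q).$$
These quantities depend on the design but not on the workload. The function $\Delta_{st}$ is antisymmetric in $P,Q$, and
$$\Delta_{st}=\Delta_{sv}+\Delta_{vt},\qquad\Delta_{st}(cP,c'Q)=\Delta_{st}(P,Q)+e_{st}\ln(c/c').\tag{4}$$
By (1), in every workload,
$$\Pr(s\text{ holds }Q,\ t\text{ holds }P)=e^{\Delta_{st}(P,Q)}\Pr(s\text{ holds }P,\ t\text{ holds }Q).\tag{5}$$

We work along a sequence of $\kappa$-balanced systems and designs. A random count is *negligible* if its expectation is $o(n)$. A property holds for *almost all* tuples of slots if the fraction of exceptions tends to 0.

**Lemma 3.** *(a) Suppose that, with negligibly many exceptions, the slots of one device hold type $Q$ and those of another hold type $P\ne Q$. Then $\Delta_{st}(P,Q)>0$ for almost all pairs with $s$ on the first device and $t$ on the second.*

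*(b) Let $\mathcal S,\mathcal T$ be disjoint sets of slots. Suppose that $\Delta_{st}(P,Q)\to\infty$ uniformly on all but $o(n^2)$ pairs in $\mathcal S\times\mathcal T$. Then the smaller of the number of $P$-pages in $\mathcal S$ and the number of $Q$-pages in $\mathcal T$ is negligible.*

**Proof of Lemma 3:** In (a), the left side of (5) exceeds $1/2$ for almost all pairs, and the two events in (5) are disjoint. In (b), summing (5) shows that the product of the two counts has expectation $o(n^2)$. ∎

**The tables.** For a large integer $\omega$, put $\delta=1/\omega$, $\eta=\delta^{\omega+2}$ and $\ell=\ln\omega$. Let
$$T_i=(\eta^i,\,1-i\eta)\quad(i<d),\qquad T_d=(\eta^d,\,\eta).\tag{6}$$
Fix $\rho>1$. *Assume that, for a sequence $\omega\to\infty$, some $\kappa$-balanced system has a design of ratio at most $\rho$ for table (6).* For $0\le j\le d-2$ we use the following types. The table gives their costs up to factors $1+o(1)$.

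| Type | Below $j$ | On $j$ | Strictly between $j$ and $d$ | On $d$ |
|---|---|---|---|---|
| $A_j=(\eta^{-j},\delta)$ | $\ge1/\eta$ | $1$ | $\delta$ | $O(\eta)$ |
| $A'_j=(\eta^{-j},\eta)$ | $\ge1/\eta$ | $1$ | $O(\eta)$ | $O(\eta)$ |
| $Z=(\eta,1)$ | $1$ | $1$ | $1$ | $O(\eta)$ |
| $I=(\eta,\eta)$ | $O(\eta)$ | $O(\eta)$ | $O(\eta)$ | $O(\eta)$ |

We repeatedly use the following consequence of $L\le\rho\,\mathrm{OPT}$: if placing a type on a device costs $C$, and $\mathrm{OPT}=o(nC)$, then negligibly many pages are so placed.

The next lemma says that a slot trades $Z$ against $A_j$ at essentially one rate, whichever higher slot it trades with.

**Lemma 4.** *Let $j\le d-2$. There are numbers $u(s)$ for the slots of device $j$, all equal if $j=0$, with the following property. For almost all pairs with $s$ on device $j$ and $t$ on a higher device,*
$$e_{st}\ge\frac{\omega-1}{2},\qquad\left|\frac{\Delta_{st}(Z,A_j)}{e_{st}}-u(s)\right|\le\frac{16\ell}{\omega-1}.$$

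**Proof of Lemma 4:** Write $A=A_j$ and $A'=A'_j$. Each row below defines a workload with one page of the indicated type for every slot.

| | Below $j$ | On $j$ | Strictly between | On $d$ | Cost |
|---|---|---|---|---|---|
| 1 | $\delta^2Z$ | $\delta^2Z$ | $\delta^2Z$ | $A$ | $O(n\delta^2)$ |
| 2 | $I$ | $\delta A$ | $\delta A$ | $Z$ | $O(n\delta)$ |
| 3 | $I$ | $\delta A'$ | $A$ | $A$ | $O(n\delta)$ |
| 4 | $I$ | $\delta A$ | $A'$ | $A'$ | $O(n\delta)$ |
| 5 | $I$ | $I$ | $A'$ | $\delta^\omega A$ | $O(n\eta)$ |

In every row, placing a page below all devices indicated for its type costs more than the displayed cost per page by a factor tending to infinity. So negligibly many pages are placed in this way. Counting from device $d$ downwards, every device holds its indicated type with negligibly many exceptions. Lemma 3(a) therefore applies.

Take $s$ on device $j$, $v$ on a device strictly between $j$ and $d$, and $t$ on device $d$. The following statements hold for almost all such triples. Rows 1 and 2 give
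$$-\ell e_{vt}<\Delta_{vt}(Z,A)<2\ell e_{vt},\qquad-\ell e_{st}<\Delta_{st}(Z,A)<2\ell e_{st}.\tag{7}$$
In particular, the integer $e_{vt}$ is at least 1. Rows 3, 4 and 5 give
$$\Delta_{sv}(A,A')>-\ell e_{sv},\qquad\Delta_{st}(A,A')<\ell e_{st},\qquad\Delta_{vt}(A,A')>\omega\ell e_{vt}.$$
By (4), these imply $\omega e_{vt}<e_{sv}+e_{st}$, that is,
$$e_{sv}>\frac{\omega-1}2\,e_{vt}.\tag{8}$$
This proves the bound on height differences.

Put $u_{st}=\Delta_{st}(Z,A)/e_{st}$, and similarly for the other pairs. Equation (4) gives $e_{sv}(u_{st}-u_{sv})=e_{vt}(u_{vt}-u_{st})$. By (7) and (8),
$$|u_{st}-u_{sv}|\le8\ell/(\omega-1).\tag{9}$$

By averaging, there is a slot $v^*$ on device $j+1$ for which (9) holds for almost all $(s,t)$. Set $u(s)=u_{sv^*}$, or 0 where this is undefined. Then (9) proves the claim when the higher slot is on device $d$, and a second use of (9) proves it for the other devices. Storage slots all have $f_s=0$ and $h_s=0$, so they share one value of $u$. ∎

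**Lemma 5.** *Fix $j\le d-2$, $0<a<1/\rho$ and $0<q<(1-\rho a)/(1-a)$. For large $\omega$, device $j$ contains a set $\mathcal G$ of at least $q\min(m_j,m_d)$ slots with the following property. In any workload, the smaller of the number of $Z$-pages in $\mathcal G$ and the number of $aA_j$-pages above device $j$ is negligible. If $j=0$, then $\mathcal G$ is the whole storage.*

**Proof of Lemma 5:** Choose $\gamma>0$ so that $\bar a=ae^{2\gamma}$ satisfies $\bar a<1/\rho$ and $q<(1-\rho\bar a)/(1-\bar a)$. Let $\mathcal G=\{s:u(s)>\ln a+\gamma\}$. The stated property follows from (4) and Lemmas 4 and 3(b). It remains to bound $|\mathcal G|$.

Let $\mu=\min(m_j,m_d)$. Take $\mu$ pages of type $Z$, $\mu$ of type $\bar aA_j$, and $\sum_{i>j}m_i-\mu$ of type $\omega A'_j$. Give the remaining pages type $I$. Placing $Z$ on device $d$, $\bar aA_j$ on device $j$ and $\omega A_j'$ above device $j$ shows that $\mathrm{OPT}\le\bar a\mu+o(n)$.

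With negligibly many exceptions, the $\omega A'_j$-pages lie above device $j$, leaving $\mu$ slots there, and no $\bar aA_j$-page lies below device $j$. Let $X$ count the $Z$-pages on device $d$. Up to a negligible error, at least $X$ pages of type $\bar aA_j$ then lie on device $j$. Hence
$$\rho\bar a\mu\ge(\mu-E[X])+\bar aE[X]-o(n).\tag{10}$$

Apply Lemmas 4 and 3(b) with $P=\bar aA_j$ and $Q=Z$, taking $\mathcal S$ to be the slots of device $j$ outside $\mathcal G$ and $\mathcal T$ to be device $d$. Both counts are at least $X-|\mathcal G|$, up to a negligible error. Thus $E[X]\le|\mathcal G|+o(n)$. Together with (10), this gives $|\mathcal G|\ge q\mu$ for large $\omega$.

If $j=0$, then $u$ is constant, so the nonempty set $\mathcal G$ is the whole storage. ∎

Now let $d=2$, $M=\min(m_0,m_1)$ and $0<a<1/\rho$. Take $M$ pages of type $Z$ and $M$ of type $aA_0$. Add $m_2$ pages of type $\omega Z$, $m_1-M$ of type $\omega A'_0$, and $m_0-M$ of type $I$. Putting $\omega Z$ in DRAM and $Z,I$ in the storage gives $\mathrm{OPT}\le M+o(n)$.

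With negligibly many exceptions, the $\omega Z$-pages fill the DRAM and the $\omega A'_0$-pages are cached. This leaves $M$ cache slots. So, up to a negligible error, there are at least as many $Z$-pages in the storage as $aA_0$-pages in the cache. By Lemma 5, the latter number is negligible.

Almost all $aA_0$-pages therefore cost $a+o(1)$, and almost all $Z$-pages cost $1+o(1)$. Hence $\rho\ge1+a$. Letting $a\uparrow1/\rho$ gives $\rho\ge\varphi$.

Consequently, if $1<\rho<\varphi$ and $\omega$ is large enough, no $\kappa$-balanced system has a design of ratio at most $\rho$ for table (6). ∎

### D. Proof of Theorem 3

For (a), take $F_0=F_1=S_2$ and $\Lambda_i=T_i$ in Appendix B. Condition (3) holds with equality.

For (b), suppose that the ratios of a sequence of designs tend to 1. Describe a type by $(x,y)=(S_1\cdot p,\,S_2\cdot p)$. As $S_1$ and $S_2$ are not parallel, the types form an open cone $\mathcal C$ in the positive quadrant.

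Take $m_i$ pages of a fixed type $P_i$ for $i=0,1,2$. Suppose that there are prices $\lambda,\lambda'$ such that, for each $P_i$, the unique minimum of
$$(x+y,\quad y+\lambda,\quad\lambda+\lambda')$$
is in position $i$, counting from 0. All placements pay the same total price, so each page outside its intended device adds at least a positive constant to the cost. Since $L-\mathrm{OPT}=o(n)$, such pages are negligible, and Lemma 3(a) applies.

Two given types $Q,P$ can be embedded in such a workload in the following cases.

- *Devices 0 and 1, if $x_Q<x_P$.* Take $\lambda$ between these values, $\lambda'$ large, and $P_2$ a very large multiple of $P$.
- *Devices 1 and 2, if $y_Q<y_P$.* Take $\lambda'$ between these values, $\lambda>0$ small, and $P_0$ a very small multiple of $Q$.
- *Devices 0 and 2, if $x_Q+y_Q<x_P+y_P$.* Take $(\lambda,\lambda')\in\mathcal C$ with sum between these values and with $\lambda'/\lambda<\min(y_P/x_P,\,y_Q/x_Q)$. Then $\lambda>x_Q$ and $\lambda'<y_P$. Take $P_1=(\lambda+\epsilon,\lambda'-\epsilon)$ for a small $\epsilon>0$.

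Fix three types in $\mathcal C$ on the line $x+y=1$, with first coordinates $\bar x-\tau$, $\bar x$ and $\bar x+\tau$. Put $\gamma=\tau^2/4$. For any two of them, $U$ and $V$, possibly equal, apply the three cases with
$$(P,Q)=(e^\gamma U/x_U,\ V/x_V),\quad(e^\gamma U/y_U,\ V/y_V),\quad(e^\gamma V,\ U).$$
For a storage slot $o$ and almost all pairs of an NVM slot $s$ and a DRAM slot $t$, we obtain
$$\Delta_{os}(U,V)>h_s\Bigl(\ln\frac{x_U}{x_V}-\gamma\Bigr),\qquad\Delta_{st}(U,V)>e_{st}\Bigl(\ln\frac{y_U}{y_V}-\gamma\Bigr),\qquad\Delta_{ot}(U,V)<\gamma h_t.$$

Taking $U=V$ gives $e_{st}>0$, so $\theta=h_s/h_t\in(0,1)$. Let $\chi(x)=\theta\ln x+(1-\theta)\ln(1-x)$. By (4), the three inequalities imply $\chi(\bar x)-\chi(\bar x\pm\tau)<2\gamma$. But $\chi''\le-1$, so the average of these two differences is at least $\tau^2/2=2\gamma$. This is a contradiction. ∎

### E. Proof of Theorem 4(a)

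By Lemma 1, it suffices to give sorting rules with ratio at most $\psi$ plus an arbitrarily small constant. Let $\psi'=\psi/(\psi-1)$. By (2),
$$1/\psi+1/\psi'=1,\qquad\psi-\psi'=1/\psi.$$
Write $T_i=(\xi_iT_{0,r},\,\zeta_iT_{0,w})$. Both $\xi_i$ and $\zeta_i$ decrease in $i$. Interchanging reads and writes if necessary, we may assume that $\zeta_i<1/\psi'$ implies $\xi_i<1/\psi'$. Put
$$\Lambda_0=\psi T_0,\qquad\Lambda_i=(\psi T_{i,r},\ \psi'T_{i,w})\quad(i\ge1).$$

An optimal placement has charge at most $\psi\,\mathrm{OPT}$. For $j=0,\dots,d$ in turn, we make it agree with a given sorted placement on device $j$ and replace $\Lambda_j$ by $T_j$. We show that the charge increases only slightly. The last step cannot increase it, since $T_d\le\Lambda_d$.

**The storage.** For $F_0=(T_{0,r},\,\theta T_{0,w})$, condition (3) holds if
$$\frac{(1-\psi'\zeta_i)^+}{\psi-\psi\xi_i}\le\theta\le\frac{\psi-\psi'\zeta_i}{(1-\psi\xi_i)^+}\qquad(i\ge1),$$
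where a zero denominator gives $+\infty$. Such a $\theta>0$ exists provided that, for all $i,k\ge1$,
$$(1-\psi\xi_i)^+(1-\psi'\zeta_k)^+\le(\psi-\psi'\zeta_i)(\psi-\psi\xi_k).$$
Assume that the left side is positive. If $i\le k$, the two factors on the right are at least $1/\psi$ and $\psi(1-\psi\xi_i)$, which suffices. If $i>k$, both $\zeta_i$ and $\xi_k$ are below $1/\psi'$, so the right side is at least $\psi-1>1$. Lemma 2 now handles the storage.

**An intermediate device $j$.** Represent a page by $P=(X,Y)=(\Lambda_{j,r}r,\,\Lambda_{j,w}w)$. On device $j$, its charge is $|P|=X+Y$ and its cost is $c(P)=X/\psi+Y/\psi'$. Fix a large integer $J$, and define
$$g_i(P)=iX+(J+1-i)Y\qquad(0\le i\le J+1).$$
Divide the device into $J^3$ consecutive *rounds* of $J$ blocks. Each block has $z$ or $z+1$ slots, where $z=\lfloor m_j/J^4\rfloor$. The $i$-th block of each round has score $g_i$, for $1\le i\le J$.

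A page is *available* in a round if the sorted placement puts it in that round or in any later block. Let $\Phi_i$ be the minimum of $g_i$ over the available pages, and $\Phi_i^+$ its minimum over the pages placed after the round. Put $\nu=\max_{1\le i\le J}(\Phi_i^+-\Phi_i)$. We write $P\wedge Q$ for the coordinatewise minimum.

**Lemma 6.** *If $P_i$ lies in the $i$-th block of a round for $1\le i\le J$, and $Q$ is available in that round, then*
$$\sum_{i=1}^J\bigl(c(P_i)-|P_i\wedge Q|\bigr)\le|Q|+6J\nu.$$

**Proof of Lemma 6:** Write $P_i=(X_i,Y_i)$. The cost $c$ is a convex combination of the coordinates, and the family of scores is symmetric in them. It therefore suffices to prove the bound with $X_i$ in place of $c(P_i)$.

Sortedness gives $g_i(P_i)\le\Phi_i+\nu$. Hence
$$X_i-Y_i=g_i(P_i)-g_{i-1}(P_i)\le\Phi_i-\Phi_{i-1}+\nu.\tag{11}$$
For $i<k$, we have $g_i(P_i-P_k)\le\nu$ and $g_k(P_k-P_i)\le\nu$. Adding these with weights $J+1-k$ and $J+1-i$ gives $X_k-X_i\le2\nu$. Adding them with weights $k$ and $i$ gives $Y_i-Y_k\le2\nu$.

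Let $k$ be the largest index with $X_k>X_Q$. If there is none, the bound is immediate. From $g_k(P_k)\le g_k(Q)+\nu$ we get $Y_k\le Y_Q+\nu$. With $\mu=\min(Y_Q,Y_{k+1},\dots,Y_J)$, it follows that
$$|P_i\wedge Q|\ge X_Q+Y_i-5\nu\quad(i\le k),\qquad|P_i\wedge Q|\ge X_i+\mu\quad(i>k).$$
The page attaining $\mu$ has first coordinate at most $X_Q$, so $\Phi_k\le kX_Q+(J+1-k)\mu$. Summing (11) over $i\le k$ and using $\Phi_0\ge0$ gives
$$\sum_{i\le k}X_i\le\sum_{i\le k}(X_Q+Y_i)+(J+1-k)\mu+k\nu.$$
Therefore $\sum_i(X_i-|P_i\wedge Q|)\le\mu+6k\nu\le|Q|+6J\nu$. ∎

Let $\mathcal A$ and $\mathcal Q$ be the sets of pages on device $j$ in the sorted and the current placement. Given a bijection $\tau:\mathcal A\to\mathcal Q$, iterate $\tau$ from each $P\in\mathcal A\setminus\mathcal Q$ until it reaches some $Q\in\mathcal Q\setminus\mathcal A$, and exchange these two pages.

Replacing $P$ by $Q$ on a higher device adds at most $|(Q-P)^+|$ to the charge, because $\Lambda_i\le\Lambda_j$ for $i>j$. This quantity satisfies the triangle inequality. So the whole step raises the charge by at most
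$$\sum_{P\in\mathcal A}\bigl(c(P)-|\tau P|+|(\tau P-P)^+|\bigr)=\sum_{P\in\mathcal A}\bigl(c(P)-|P\wedge\tau P|\bigr).\tag{12}$$

Start with a bijection that fixes $\mathcal A\cap\mathcal Q$. The placements already agree below device $j$, so every image is available in the round of its preimage. Then permute the images within each round uniformly at random.

For a fixed available $Q$, averaging Lemma 6 over the choices of the $P_i$ gives
$$\sum_{P\text{ in the round}}\bigl(c(P)-|P\wedge Q|\bigr)\le z|Q|+6zJ\nu+\frac1z\sum_{P\text{ in the round}}|P|.$$
The last term accounts for blocks of size $z+1$. Each round has at least $zJ$ pages, so the expectation of (12) is at most
$$\frac1J\sum_{Q\in\mathcal Q}|Q|+6zJ\sum_{\text{rounds}}\nu+\frac1z\sum_{P\in\mathcal A}|P|.\tag{13}$$

For a normalized workload, the sums over pages are $O(1)$. Some page on device $d$ has popularity at most $1/(\kappa n)$, so every $\Phi_i^+$ is $O(J/n)$. The differences $\Phi_i^+-\Phi_i$ telescope over the rounds, which gives $\sum\nu=O(J^2/n)$. As $zJ\le n/J^3$, expression (13) is $O(1/J+1/z)$, with a constant independent of $J$ and $n$.

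Some $\tau$ does at least as well as the expectation. Summing over devices, every sorted placement costs at most $\psi\,\mathrm{OPT}+O(1/J)+o(1)$ as $n\to\infty$. Since $\mathrm{OPT}$ is bounded below, a large $J$ completes the proof. ∎

### F. Proof of Theorem 4(b)

Let $1<\rho<\psi$, so that $\rho<1+1/\rho+1/(\rho-1)$. At $q=(1-\rho a)/(1-a)$, we have
$$\frac{aq}{1-q}=\frac{1-\rho a}{\rho-1},$$
which tends to $1/(\rho-1)$ as $a\to0$. We can therefore choose $a_0,a\in(0,1/\rho)$, a rational $q$ with $0<q<(1-\rho a)/(1-a)$, and $d$ such that
$$1+a_0+a(q+q^2+\dots+q^{d-2})>\rho.\tag{14}$$
Put $a_j=a$ for $j\ge1$. Take capacities $m_0=m_d=M$ and $m_j=q^{j-1}M$ for $1\le j<d$.

Suppose, as in Appendix C, that such systems have designs of ratio at most $\rho$ for table (6) along a sequence $\omega\to\infty$. For each $j\le d-2$, Lemma 5 with parameter $a_j$ gives a set $\mathcal G_j$ of at least $m_{j+1}$ slots on device $j$.

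Take $M$ pages of type $Z$ and $M$ of type $\omega Z$. For each $j\le d-2$, add $m_{j+1}$ pages of type $a_jA_j$, called *class $j$*. Placing $Z$ in the storage, class $j$ on device $j+1$ and $\omega Z$ on device $d$ gives $\mathrm{OPT}\le M+o(n)$. Hence, with negligibly many exceptions, the $\omega Z$-pages fill device $d$ and no page of class $j$ lies below device $j$.

We show by induction on $j$ that all but negligibly many pages of class $j$ lie on device $j$. By the induction hypothesis and the preceding paragraph, device $j$ holds only $Z$-pages and pages of class $j$, with negligibly many exceptions. If $X$ pages of class $j$ lie above device $j$, at most $m_{j+1}-X$ lie in $\mathcal G_j$. Up to a negligible error, $\mathcal G_j$ then holds at least $X$ pages of type $Z$. Lemma 5 shows that $X$ is negligible, which completes the induction.

Almost all $Z$-pages lie outside device $d$, so
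$$L\ge M+\sum_{j=0}^{d-2}a_jm_{j+1}-o(n).$$
By (14), this exceeds $\rho\,\mathrm{OPT}$ for large $\omega$, a contradiction. Thus, for a sufficiently large $\omega$, every design of every system with these proportions has ratio greater than $\rho$. ∎
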